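# How Many Majority Violations Must a Linear Reward Make?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nasipuri, Ray Chowdhury and Roy (2026) enforce social choice axioms by adding per-candidate slack to a linear reward. Since only the linear part is deployed, they ask whether its violations can be minimized efficiently. We determine how much can be guaranteed. Suppose the voters are themselves linear in $d\ge2$ features, and each majority comparison is opposed by at most a fraction $\delta<1/2$ of them. Copying the best voter violates at most a fraction $\delta$ of the comparisons. We show that for every $\delta\ge1/d$, no linear reward does better in the worst case, even when the majority relation is a ranking. For $\delta<1/(d+1)$, no violation is needed. Between these thresholds we give a staircase lower bound, which is exact in the plane and within $1/(6d^2)$ in every dimension. When the dimension is part of the input, we prove that improving on the single-voter guarantee by any constant is NP-hard, even if an almost perfect linear reward exists. The threshold is exactly $s/n$ for $n$ linear voters with $1\le s<n/2$ dissenters per comparison, and exactly $1/2$ for one unrestricted voter. Finally, the linear programs of Nasipuri et al. can invert almost every comparison on profiles where one linear voter inverts almost none.

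## 1 Introduction

A reward model turns the judgments of many annotators into one score, so it can be evaluated as a voting rule. Ge et al. (2024) studied two requirements for linear rewards: respect unanimous comparisons (Pareto optimality, PO), and respect the majority ranking (pairwise majority consistency, PMC). They showed that the usual loss-based rules fail both.

Nasipuri et al. (2026) restore the axioms by giving each candidate an additive slack. An unseen response has no slack, so they also try to minimize the number of comparisons that the linear part gets wrong. They propose an integer program and a linear relaxation, and report good empirical results. Their theorems bound the slack, but give no bound on the violation rate.

This paper asks what such a bound could be. The benchmark is a dictatorship, which deploys the reward of a single annotator. Over a wide range of parameters, its guarantee is the best possible.

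### 1.1 The Linear Social Choice Model

There are $m$ candidates with distinct feature vectors $x_c\in\mathbb R^d$, and $n$ voters with strict rankings $\succ_i$. A vector $\theta$ defines the reward $r_\theta(c)=\langle\theta,x_c\rangle$. A profile is *linear* if every voter $i$ has a vector $\theta_i$ with
$$a\succ_i b\iff\langle\theta_i,x_a-x_b\rangle>0 .$$
Ge et al. assume linear profiles, while Nasipuri et al. allow arbitrary ones. Lower bounds for linear profiles therefore apply to both models. The next example shows that the majority of linear voters can be far from linear.

**Example 1.** Let $z_1=(1,0)$, $z_2=(0,1)$ and $z_3=(-1,-1)$, and extend this sequence periodically. Place candidate $a$ at $x_a=R^{m-a}z_a$ for a large $R$. For $a<b$, the difference $x_a-x_b$ points almost along $z_a$. Each $z_a$ has negative inner product with exactly one of the voters $(-2,1)$, $(1,-2)$ and $(1,1)$. Hence the majority ranking is $1\succ2\succ\dots\succ m$. But every $\theta\ne0$ is negative on one of $z_1,z_2,z_3$, and it inverts at least a fraction $1/3-o(1)$ of all pairs (Lemma 1).

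### 1.2 Our Contributions

Let the *dissent* $\delta<1/2$ bound the fraction of voters who oppose any one of the majority comparisons to be respected.

(i) For linear profiles with $d\ge2$, we show that the worst-case violation rate of the best linear reward is exactly $\delta$ when $\delta\ge1/d$, and zero when $\delta<1/(d+1)$. In between, we give a staircase lower bound with steps at $s/(ds+1)$. It is exact for $d=2$, and on the first step for every $d$ (Theorem 1).

(ii) For $n$ linear voters with $1\le s<n/2$ dissenters per pair, we show that beating the rate $s/n$ by a constant is NP-hard in unrestricted dimension. This holds even if the voters' vectors are known and an almost perfect linear reward exists. For one unrestricted voter, the threshold is $1/2$ (Theorem 2). Both thresholds are attained in polynomial time. Unless P = NP, the question of Nasipuri et al. thus has a negative answer, even up to any constant factor.

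(iii) For every penalty and margin, we give linear profiles with dissent $1/(d+1)$ on which their linear programs have violation rate $1-O(d/m)$, while one voter has rate $O(1/m)$ (Proposition 1).

### 1.3 Related Work

Ge et al. (2024) give a linear profile whose majority ranking is not linear, so one violation can be unavoidable. Hollender and Kraiczy (2026) extend the failure of loss-based rules to polynomial rewards. These results concern whether an axiom fails, whereas we measure the fraction of pairs on which it must fail. Baharav et al. (2026) also aggregate linear voters into one vector, with proportional representation as the goal.

The zero-violation threshold is a standard consequence of Carathéodory's theorem, and parallels the supermajority threshold of Greenberg (1979). Lemma 2 uses the point set of Gale (1956) and the stable sets of Schrijver (1978). Our planar upper bound uses the odd-polygon structure familiar from planar Gale diagrams (Grünbaum, 1967). Our argument for the first step is similar in spirit to the analysis of measures of depth near $1/(d+1)$ by Magazinov and Pór (2018).

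Our reduction starts from the hardness theorem of Feldman et al. (2012) for halfspaces. That theorem readily gives hardness at $1/2$ if the compared pairs may be chosen freely. Here all pairs of one ranking count, and in Theorem 2(a) that ranking is the majority of a fixed number of linear voters. Caragiannis et al. (2019) prove hardness at $23/24$ for the related task of fitting a positional scoring rule to given comparisons. Kemeny aggregation is NP-hard for three voters (Peters, 2026), but is trivial when the majority is transitive, as it is in our instances. Rudin and Wang (2018) use outliers to make a convex ranking loss prefer a reversed list, and Proposition 1 adapts that idea.

## 2 Social Choice Axioms and Their Violations

Let $w_{a\succ b}$ be the fraction of voters who prefer $a$ to $b$. Let $\mathcal U$ be the set of pairs with $w_{a\succ b}=1$, and $\mathcal M$ the set with $w_{a\succ b}>1/2$. PO requires $r(a)>r(b)$ on $\mathcal U$. PMC requires it on $\mathcal M$ whenever $\mathcal M$ is acyclic.

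An *instance* consists of features, a profile, and a nonempty set $\mathcal P$ with $\mathcal U\subseteq\mathcal P\subseteq\mathcal M$. Nasipuri et al. obtain $\mathcal P$ by removing a feedback arc set from $\mathcal M$. Our upper bounds hold for every $\mathcal P$. In all our lower bounds, $\mathcal M$ is a complete ranking and $\mathcal P=\mathcal M$.

**Definition 1 (Dissent and violation rate).** The dissent of an instance is $\max_{(a,b)\in\mathcal P}w_{b\succ a}$. The violation rate of $\theta$ is
$$\operatorname{viol}(\theta)=\frac{|\{(a,b)\in\mathcal P:\ r_\theta(a)\le r_\theta(b)\}|}{|\mathcal P|}.$$
Let $V(d,\delta)$ be the supremum of $\min_\theta\operatorname{viol}(\theta)$ over instances in $\mathbb R^d$ with a linear profile and dissent at most $\delta$.

The violation rate is the Kendall-Tau distance from $\mathcal P$ used by Nasipuri et al., divided by $|\mathcal P|$. On a linear profile, a uniformly random voter violates each pair with probability at most $\delta$. Hence the best voter has rate at most $\delta$, and
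$$V(d,\delta)\le\delta. \tag{1}$$
Any voter's reward satisfies PO, and a vector inducing that voter's ranking can be found by linear programming.

## 3 The Worst-Case Violation Rate

We now determine when (1) is tight. The proofs for this section are in Appendix A.

**Theorem 1 (Bounds on the violation rate).** Let $d\ge2$ and $0\le\delta<1/2$.

(a) If $\delta\ge1/d$, then $V(d,\delta)=\delta$.

(b) If $\delta<1/d$, let $s\ge0$ be the largest integer with $s/(ds+1)\le\delta$. Then
$$\frac{s}{ds+1}\le V(d,\delta)\le\delta .$$
The left inequality is an equality if $d=2$ or $s\le1$.

Thus $V(d,\cdot)$ is zero below $1/(d+1)$. It then jumps to $1/(d+1)$ and stays constant until it jumps again at $2/(2d+1)$. Undetermined values occur only for $d\ge3$ and $2/(2d+1)<\delta<1/d$. There, the two bounds differ by less than $1/((2d+1)(3d+1))$.

The lower bounds come from small systems of inequalities. We say that $\theta$ *opposes* a vector $z$ if $\langle\theta,z\rangle<0$.

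**Definition 2 (Gadget).** An $(\alpha,\delta)$-gadget in $\mathbb R^d$ is a list of vectors $z_1,\dots,z_k$ and a list of voters $\theta_1,\dots,\theta_n$, with all $\langle\theta_i,z_j\rangle\neq0$, such that

- every $\theta\ne0$ opposes at least $\alpha k$ of the vectors, and
- every vector is opposed by at most $\delta n$ of the voters.

We require $\alpha k$ and $\delta n$ to be positive integers, and $\delta<1/2$. Averaging over the voters gives $\alpha\le\delta$.

The construction of Example 1 turns any gadget into a complete ranking. We state its guarantee with a threshold $t$, which Section 4 will need.

**Lemma 1 (From gadgets to rankings).** Take an $(\alpha,\delta)$-gadget, an integer $L\ge3$, and $m=kL$. Extend $z_1,\dots,z_k$ periodically and put $x_a=R^{m-a}z_a$. For every sufficiently large integer $R$:

(i) The voters have no ties, and for $a<b$, voter $i$ prefers $b$ exactly when $\theta_i$ opposes $z_a$. So the majority ranking is $1\succ\dots\succ m$, with dissent at most $\delta$.

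(ii) For every $\theta$ and $t\ge0$, the differences $\Delta_{ab}=\langle\theta,x_a-x_b\rangle$ satisfy
$$\sum_{a<b}\frac{\mathbf 1[\Delta_{ab}\le t]+\mathbf 1[\Delta_{ab}\le -t]}{2}\ \ge\ \alpha\Big(1-\frac3L\Big)\frac{m^2}{2}. \tag{2}$$

Taking $t=0$ and $L\to\infty$ gives $V(d,\delta)\ge\alpha$. It remains to find gadgets with $\alpha$ close to $\delta$.

**Lemma 2 (Exact gadgets).** For integers $n>2s\ge2$, there is an $(s/n,s/n)$-gadget in $\mathbb R^{n-2s+1}$ with $n$ vectors, $n$ voters and integer coordinates. Every vector is opposed by exactly $s$ voters.

**Corollary 1.** Let $n>2s\ge2$ and $d\ge n-2s+1$. Among linear profiles with $n$ voters and dissent at most $s/n$, the supremum of $\min_\theta\operatorname{viol}(\theta)$ is $s/n$. In particular, for odd $n\ge3$, the worst-case rate is $\frac12-\frac1{2n}$ already in the plane.

In a fixed dimension, Lemma 2 gives only a discrete set of rates. Two concentric circles give a dense set in dimension three, and each further dimension adds one to the reciprocal of the rate.

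**Lemma 3 (Two circles).** For integers $s\ge3$ and odd $r$ with $1\le r<s$, there is an $\big(\frac{s-2}{2s+r},\frac{s}{2s+r}\big)$-gadget in $\mathbb R^3$.

**Lemma 4 (Lifting).** An $(\alpha,\delta)$-gadget in $\mathbb R^d$ yields an $\big(\frac{\alpha}{1+\alpha},\frac{\delta}{1+\delta}\big)$-gadget in $\mathbb R^{d+1}$.

## 4 Finding a Good Linear Reward

In the lower bounds above, every linear reward is poor. One might still hope to find a good reward whenever one exists. We show that this is NP-hard. The proofs for this section are in Appendix B.

### 4.1 Tight Hardness of Kendall-Tau Minimization

**Theorem 2 (The trivial guarantees are optimal).** Fix $\tau\in(0,1)$. The following tasks are NP-hard when the dimension is part of the input. They remain so for polynomially bounded integer features, and under the promise that some $\theta$ has $\operatorname{viol}(\theta)\le\tau$.

(a) Fix integers $n>2s\ge2$. The input is a linear profile of $n$ voters, together with their vectors. Its majority relation is a ranking, and each majority pair is opposed by exactly $s$ voters. Find $\theta$ with $\operatorname{viol}(\theta)\le s/n-\tau$.

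(b) The input is the ranking of one voter, who need not be linear. Find $\theta$ with $\operatorname{viol}(\theta)\le1/2-\tau$.

*Proof sketch.* We replace each candidate in Lemma 1 by a large group, and encode the identity of the group in additional features built from a hard learning problem. A solution to that problem orders the groups almost perfectly. For a reward that reveals no good classifier, the additional features act as noise with nearly the same law in every group. The difference of two independent copies of this noise is symmetric, and (2) shows that symmetric noise does not help.

Part (a) is tight by (1). For example, with three linear voters it is easy to respect two thirds of the majority ranking. It is NP-hard to respect 67% of it, even when 99.9% is possible.

Part (b) is also tight, because $\operatorname{viol}(\theta)+\operatorname{viol}(-\theta)=1$ for any $\theta$ without ties. In (b), every violation is a PO violation. The objective in (b) is that of the maximum rank correlation estimator of Han (1987), so its optimal approximation ratio is $1/2$ unless P = NP.

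### 4.2 The Linear Programs Can Do Much Worse

For a margin $\eta>0$ and a penalty $\lambda\ge0$, the program $\mathsf{LP3}$ of Nasipuri et al. minimizes
$$\|\varepsilon\|_1+\lambda\sum_{(a,b)\in\mathcal P}\max\{0,\ \eta-r_\theta(a)+r_\theta(b)\}$$
subject to $\|\theta\|_\infty\le1$ and $r_\theta(a)+\varepsilon_a-r_\theta(b)-\varepsilon_b\ge\eta$ for all $(a,b)\in\mathcal P$. Their program $\mathsf{LP2}$ is the case $\lambda=0$.

**Proposition 1 (Almost all pairs can be inverted).** Let $d\ge2$, $\lambda\ge0$, and let $m\ge2d$ be even. There is a linear profile of $d+1$ voters in $\mathbb R^d$, with a majority ranking and dissent $1/(d+1)$, such that

- one voter violates only $m-d$ pairs, and
- for every $\eta>0$, the linear part of every optimal solution of $\mathsf{LP3}$ inverts at least $\binom{m-d}{2}$ pairs.

On linear profiles there is a simple repair: compare the output of $\mathsf{LP3}$ with the voters' rewards, and keep the one with the fewest violations. This guarantees rate at most $\delta$, which is optimal in the settings of Theorems 1(a) and 2(a).

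## 5 Discussion and future work

In the worst case, a linear reward can follow the majority exactly when the dissent is below $1/(d+1)$, and follows it no better than a single voter once the dissent reaches $1/d$. For embeddings with hundreds of dimensions, the second regime begins below 1% dissent. Better guarantees there will need further assumptions on the instance. Our constructions use features of very different magnitudes, so well-conditioned features are a natural case to study.

We have not determined $V(d,\delta)$ on all of the interval $2/(2d+1)<\delta<1/d$ for $d\ge3$. We conjecture that the staircase in Theorem 1(b) is exact there too.

## A Deferred Proofs from Section 3

### Proof of Lemma 1

For $a<b$, we have $x_a-x_b=R^{m-a}(z_a-R^{a-b}z_b)$. All $\langle\theta_i,z_j\rangle$ are nonzero, so (i) holds for large $R$. In particular, the features are distinct.

We prove (ii). If $\theta=0$, every summand is at least $1/2\ge\alpha$. Otherwise, rescale $\theta$ and $t$ so that $\|\theta\|_2=1$. The $(\alpha k)$-th smallest of $\langle\theta,z_1\rangle,\dots,\langle\theta,z_k\rangle$ is continuous and negative on the unit sphere. It is therefore at most $-2\gamma$ for some $\gamma>0$ independent of $\theta$.

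Call $a$ *bad* if $\langle\theta,z_a\rangle\le-2\gamma$. Split the candidates into $L$ consecutive blocks of size $k$. Each block has at least $\alpha k$ bad indices.

Take $R\ge2\max_j\|z_j\|_2/\gamma$ and put $t_a=\gamma R^{m-a}$. For all $a<b$,
$$|\Delta_{ab}|\le t_{a-1},\qquad\text{and}\qquad\Delta_{ab}\le-t_a\ \text{ if $a$ is bad}.$$
Let $a^*$ be the first candidate with $t_{a^*}<t$, or $m+1$ if there is none. If $a<a^*$ is bad, the summand for $(a,b)$ is $1$. If $a>a^*$, the summand is at least $1/2\ge\alpha$.

Consequently, the pairs between any two blocks that avoid $a^*$ contribute at least $\alpha k^2$. At least $L-1$ blocks avoid $a^*$, so the sum is at least
$$\alpha k^2\binom{L-1}{2}\ge\alpha\Big(1-\frac3L\Big)\frac{m^2}2.\qquad\square$$

### Proof of Lemma 2

Let $z_j=(-1)^j(1,j,\dots,j^{n-2s})$ for $j=1,\dots,n$. A vector $\theta\ne0$ corresponds to a nonzero polynomial $p$ of degree at most $n-2s$, with $\langle\theta,z_j\rangle=(-1)^jp(j)$.

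Suppose the set $B$ of opposed indices has fewer than $s$ elements. Then $f(x)=p(x)\prod_{i\in B}(x-i)^2$ is nonzero and has degree at most $n-2$. Its $(n-1)$-st finite difference vanishes:
$$\sum_{j=1}^n\binom{n-1}{j-1}(-1)^jf(j)=0 .$$
Every term is nonnegative, so $f$ has $n$ roots, a contradiction. Hence $\theta$ opposes at least $s$ vectors.

To define voter $i$, let $A_i=\{i,i+2,\dots,i+2s-2\}$ modulo $n$. Put $\sigma_j=-1$ for $j\in A_i$, and $\sigma_j=1$ otherwise. No two elements of $A_i$ are cyclically adjacent, so $\sigma_1,\dots,\sigma_n$ has at least $2s-1$ sign changes. The sequence $(-1)^j\sigma_j$ therefore has at most $n-2s$ sign changes.

Multiply together one factor $2x-2j-1$ for each such change between $j$ and $j+1$. After choosing the overall sign, this integer polynomial has sign $(-1)^j\sigma_j$ at every $j$. Its coefficient vector $\theta_i$ opposes exactly the indices in $A_i$. Each index lies in exactly $s$ of the sets $A_i$. $\square$

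Corollary 1 follows from (1) and Lemmas 1 and 2, after padding the features with zero coordinates.

### Proof of Lemma 3

Put $k=r+s$, $\varphi=\pi r/k\in(0,\pi/2)$ and $\rho=\cos\varphi$. Let $u_1,\dots,u_k$ be equally spaced on the unit circle. Let $v_1,\dots,v_s$ be equally spaced on the concentric circle of radius $\rho$, rotated so that no $v_j$ equals any $\rho u_i$.

The $2s+r$ vectors are the *outer* vectors $(u_j,1)$ and the *inner* vectors $-(v_j,1)$. The $2s+r$ voters are the $k$ vectors $(u_i,-\rho)$ and $s$ copies of $(0,0,1)$.

**Dissent.** The product of $(u_i,-\rho)$ and $(u_j,1)$ is $\cos(2\pi(i-j)/k)-\cos(\pi r/k)$. Since $r$ is odd, it is positive for $r$ values of $i$ and negative for the other $s$. The product of $(u_i,-\rho)$ and $-(v_j,1)$ is $\rho-\langle u_i,v_j\rangle>0$. The voter $(0,0,1)$ opposes exactly the inner vectors. So every vector is opposed by exactly $s$ voters.

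**Opposed vectors.** Write $\theta=(w,-h)\ne0$. If $w=0$, then $\theta$ opposes all inner vectors or all outer vectors. Otherwise, normalize so that $\|w\|_2=1$. Then $\theta$ opposes the outer vectors with $\langle w,u_j\rangle<h$ and the inner vectors with $\langle w,v_j\rangle>h$.

Let $\psi=\arccos h$ and $\chi=\arccos(h/\rho)$, with arguments truncated to $[-1,1]$. The two conditions hold on open arcs of half-angles $\pi-\psi$ and $\chi$, respectively. We claim that
$$\psi\le\varphi+(1-\varphi/\pi)\chi. \tag{3}$$

- If $h\ge\rho$, then $\psi\le\varphi$, and (3) holds.
- If $h\le0$, then $\psi\le\chi\le\pi$, and (3) holds.
- If $0<h<\rho$, then $\chi\in(0,\pi/2)$ and $\psi=g(\chi)$, where $g(x)=\arccos(\rho\cos x)$. The derivative $g'(x)=\rho\sin x/\sqrt{1-\rho^2+\rho^2\sin^2x}$ increases on $[0,\pi/2]$. Since $g(0)=\varphi$ and $g(\pi/2)=\pi/2$, convexity gives $\psi\le\varphi+(1-2\varphi/\pi)\chi$, which implies (3).

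An open arc of half-angle $\omega$ contains at least $q\omega/\pi-1$ of $q$ equally spaced points. Using $s=k(1-\varphi/\pi)$ and (3), the number of opposed vectors is at least
$$k\Big(1-\frac\psi\pi\Big)+\frac{s\chi}{\pi}-2=s-2+\frac k\pi\Big(\varphi+\Big(1-\frac\varphi\pi\Big)\chi-\psi\Big)\ge s-2.\qquad\square$$

### Proof of Lemma 4

Choose $0<\xi<\min_{i,j}|\langle\theta_i,z_j\rangle|$. The new vectors are the $(z_j,1)$ and $\alpha k$ copies of $(0,-1)$. The new voters are the $(\theta_i,-\xi)$ and $\delta n$ copies of $(0,1)$. All inner products are nonzero.

The vector $(z_j,1)$ is opposed only by the voters who opposed $z_j$. The vector $(0,-1)$ is opposed only by the $\delta n$ added voters. So at most $\delta n$ of the $(1+\delta)n$ voters oppose any vector.

Now take $(\theta,h)\ne0$. If $h>0$, it opposes all copies of $(0,-1)$. If $h\le0$ and $\theta\ne0$, it opposes $(z_j,1)$ whenever $\theta$ opposes $z_j$. If $h<0$ and $\theta=0$, it opposes every $(z_j,1)$. In each case it opposes at least $\alpha k$ of the $(1+\alpha)k$ vectors. $\square$

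### Proof of Theorem 1

The bound $V(d,\delta)\le\delta$ is (1). Padding features with zeros shows that $V$ is nondecreasing in $d$. For the lower bounds we apply Lemma 1 to suitable gadgets.

**Lower bound in (b).** The case $s=0$ is trivial. For $s\ge1$, take the planar gadget of Lemma 2 with $n=2s+1$, and lift it $d-2$ times. Both parameters become $1/(d+1/s)=s/(ds+1)$.

**Lower bound in (a).** Here $2<1/\delta\le d$. If $1/\delta$ is an integer $j$, apply the previous construction with $s=1$ in dimension $j-1$.

Otherwise, write $1/\delta=j+f$ with an integer $2\le j\le d-1$ and $0<f<1$. For large $s$, let $r<s$ be the least odd integer with $r\ge fs$. Lift the gadget of Lemma 3 a total of $j-2$ times. The result lies in dimension $j+1\le d$, and its parameters are
$$\alpha_s=\Big(j-2+\frac{2s+r}{s-2}\Big)^{-1},\qquad\delta_s=\Big(j+\frac rs\Big)^{-1}\le\delta .$$
Since $\alpha_s\to\delta$, we get $V(d,\delta)\ge\delta$.

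For the remaining upper bounds, let $Z$ be the list of differences $x_a-x_b$ for $(a,b)\in\mathcal P$. By Gordan's theorem, some $\theta$ is positive on all of a sublist exactly when the convex hull of that sublist avoids $0$. By Carathéodory's theorem, if the hull contains $0$, then so does the hull of at most $d+1$ of its members. Every voter must oppose one of those members.

**Upper bound for $s=0$.** Here $(d+1)\delta<1$, so for any $d+1$ members of $Z$, some voter opposes none of them. Hence $0\notin\operatorname{conv}Z$, and some $\theta$ has no violations.

**Upper bound for $s=1$.** Here $\delta<2/(2d+1)<1/d$, so no $d$ members of $Z$ have $0$ in their hull. We may assume $0\in\operatorname{conv}Z$. Then $\sum_{i=0}^d\mu_ig_i=0$ for some affinely independent $g_0,\dots,g_d\in Z$ and positive coefficients $\mu_i$.

For each $z\in Z$, write $-z=\sum_ic_ig_i$. After subtracting $(\min_i c_i/\mu_i)\,\mu$ from $c$, all coefficients are nonnegative and some $c_i$ is zero. Assign $z$ to a class $B_i$ for one such $i$. At least a fraction $1-d\delta$ of the voters are positive on every $g_j$ with $j\ne i$. These voters oppose every member of $B_i$.

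Suppose $0\in\operatorname{conv}(Z\setminus B_j)$ for some $j$. Take $d+1$ members of $Z\setminus B_j$ with $0$ in their hull. Two of them lie in the same class. Every voter opposes at least one of the $d+1$, and a fraction at least $1-d\delta$ opposes two. Therefore
$$(d+1)\delta\ge1+(1-d\delta),$$
which contradicts $\delta<2/(2d+1)$.

So for each $j$, some $\theta$ violates only members of $B_j$. The smallest class gives rate at most $1/(d+1)$.

**Upper bound for $d=2$.** Rotate a unit vector $\theta$ counterclockwise. Each $z\in Z$ is violated on a closed half-circle, running from an *entry* point to the antipodal *exit* point. Since $\delta<1/2$, no two members of $Z$ point in opposite directions. Hence no point is both an entry and an exit.

These points divide the circle into open arcs. Call an arc *low* if it runs from an exit to an entry, and *high* if it runs from an entry to an exit. The antipodal map exchanges low and high arcs. Let $q$ be the number of low arcs.

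Suppose the half-circle violating $z$ contains $j$ low arcs. It starts at an entry and ends at an exit, so it contains $j+1$ high arcs. These are the antipodes of the $q-j$ low arcs outside it. Thus $q=2j+1$, and $j$ does not depend on $z$. A point of a uniformly random low arc violates each $z$ with probability $j/(2j+1)$. So some $\theta$ has at most this rate.

The low arc from the exit of $z$ to the entry of $z'$ is exactly the set of directions positive on both $z$ and $z'$. It therefore contains at least a fraction $1-2\delta$ of the voters. The low arcs are disjoint, so $(2j+1)(1-2\delta)\le1$. This says $j/(2j+1)\le\delta$, and hence $j\le s$. $\square$

## B Deferred Proofs from Section 4

We use the following result. A monomial is a conjunction of Boolean literals.

**Theorem (Feldman et al., 2012, Theorem 1.1).** For every constant $\beta>0$, the following task is NP-hard. Given labeled examples in $\{0,1\}^D$ such that some monomial agrees with a fraction at least $1-\beta$ of them, find an affine halfspace that agrees with a fraction at least $1/2+\beta$.

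### Proof of Theorem 2

**Constants.** Let $L=\lceil4/\tau\rceil$. For (a), put $\alpha=s/n$ and $q=nL$. Lemmas 1 and 2 give integer features $p_1,\dots,p_q$ and integer voters $\theta_1,\dots,\theta_n$. For (b), put $\alpha=1/2$, $q=L$ and $p_1=\dots=p_q=0$. In both cases, (2) holds for $p_1,\dots,p_q$, with $q$ in place of $m$. Set $J=4L$ and $\beta=\tau/(12q)$. None of these choices depends on the input.

**Construction.** Take an instance of the learning problem with parameter $\beta$. Let $E_+$ and $E_-$ be the lists of positive and negative examples, with multiplicities. We may assume that each contains a fraction in $(1/2-\beta,1/2+\beta)$ of the examples, since otherwise a constant classifier suffices.

Replace each example $y$ by $(y,\mathbf 1-y)$. Halfspaces in the new coordinates are halfspaces in the old ones. The number of false literals of the promised monomial is now a linear function $\langle w,y\rangle\in\{0,\dots,D\}$.

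A *template of level $\ell$* is a tuple $(\ell,y_1,\dots,y_q)$ with $1\le\ell\le q$, $y_\ell\in E_-$, and $y_i\in E_+$ for $i\ne\ell$. Number all templates $1,\dots,K$, where $K=q|E_-||E_+|^{q-1}$. For each template $c$ and each $j\in\{0,\dots,J-1\}$, create a candidate with features
$$(p_\ell,\ y_1,\dots,y_q,\ jK+c).$$
The last coordinate is distinct for distinct candidates. All levels have the same size, and the number of candidates and their coordinates are polynomially bounded. The *target ranking* orders candidates by increasing level, and within a level by decreasing last coordinate.

For (b), the single voter submits the target ranking. For (a), voter $i$ has the vector $(JK\theta_i,0,\dots,0,\sigma_i)$, where $\sigma_i=-1$ for $i\le s$ and $\sigma_i=1$ otherwise. Last coordinates differ by less than $JK$, so comparisons across levels are those of Lemma 1. Comparisons within a level are decided by $\sigma_i$. Thus every pair of the target ranking is opposed by exactly $s$ voters, and it is the majority ranking.

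**A good reward exists.** The monomial errs on at most a fraction $3\beta$ of each of $E_+$ and $E_-$. Call a candidate *clean* if the monomial is correct on all its $q$ examples. At most a fraction $3q\beta$ of the candidates are not clean.

Consider the linear reward $\sum_{i=1}^q(D+1)^{q-i}\langle w,y_i\rangle$. On a clean candidate of level $\ell$, its value lies between $(D+1)^{q-\ell}$ and $D(D+1)^{q-\ell}$. It therefore orders any two clean candidates of different levels correctly. Its violation rate is at most $1/q+6q\beta\le\tau$.

**Decoding a reward.** Take any $\theta=(\theta',g_1,\dots,g_q,h)$. Suppose that for some $i$ and $t$,
$$\Big|\Pr_{y\in E_+}[\langle g_i,y\rangle\le t]-\Pr_{y\in E_-}[\langle g_i,y\rangle\le t]\Big|>4\beta. \tag{4}$$
Then this threshold test or its complement has accuracies on $E_+$ and $E_-$ that sum to more than $1+4\beta$. Its overall accuracy exceeds $(1+4\beta)/2-\beta=1/2+\beta$. Sorting the examples for each $i$ finds such a halfspace in polynomial time.

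It remains to show that if (4) fails for all $i$ and $t$, then $\operatorname{viol}(\theta)>\alpha-\tau$.

Write the reward of a uniformly random candidate of level $\ell$ as $\langle\theta',p_\ell\rangle+W_\ell$. Let
$$W=\sum_{i=1}^q\langle g_i,y_i\rangle+hjK,$$
where all $y_i$ are drawn from $E_+$, $j$ is uniform in $\{0,\dots,J-1\}$, and all draws are independent. We claim that the distribution functions of $W_\ell$ and $W$ differ everywhere by at most $\kappa=1/J+4\beta$.

For a fixed template $c$, the term $h(jK+c)$ lies between $hjK$ and $h(j+1)K$. These two variables have total variation distance at most $1/J$. So replacing the term by $hjK$ changes the distribution function by at most $1/J$. The summands are now independent. Drawing $y_\ell$ from $E_+$ instead of $E_-$ then changes it by at most $4\beta$, because (4) fails. This proves the claim.

Fix levels $a<b$, and let $\Delta_{ab}=\langle\theta',p_a-p_b\rangle$. Take $W_a$ and $W_b$ independent, and let $W'$ be an independent copy of $W$. Applying the claim twice, the fraction of violated pairs between the two levels is
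$$\Pr[\Delta_{ab}+W_a\le W_b]\ \ge\ \Pr[\Delta_{ab}\le W'-W]-2\kappa .$$
The variable $W'-W$ is symmetric, and its law does not depend on $a$ or $b$. Conditioning on $t=|W'-W|$ and applying (2) gives
$$\sum_{a<b}\Pr[\Delta_{ab}\le W'-W]\ge\alpha\Big(1-\frac3L\Big)\frac{q^2}{2}.$$
If each level has $Y$ candidates, there are $Y^2$ pairs between any two levels and at most $q^2Y^2/2$ pairs in total. Hence
$$\operatorname{viol}(\theta)\ge\alpha\Big(1-\frac3L\Big)-2\kappa\ge\alpha-\frac2L-8\beta>\alpha-\tau .$$

So any $\theta$ with $\operatorname{viol}(\theta)\le\alpha-\tau$ yields a solution of the learning problem in polynomial time. $\square$

### Proof of Proposition 1

Put $c_j=\operatorname{sgn}(m+1-2j)+\lambda(m+1-2j)$, which is positive for $j\le d$. Let $e_j$ be the $j$-th unit vector and $\mathbf 1$ the all-ones vector. For a small $\xi>0$, define
$$x_j=e_j/c_j\quad(j\le d),\qquad x_j=\xi j\,\mathbf 1\quad(j>d).$$
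For $\xi$ small enough, $g=\sum_jc_jx_j$ is a positive multiple of $\mathbf 1$.

**The profile.** Voter $0$ has coordinates $c_j(d+1-j)$ for $j=1,\dots,d$. For $i=1,\dots,d$, voter $i$ has the same vector, except that coordinate $i$ is made so negative that the coordinates have a negative sum.

Take $\xi$ small and compare with the ranking $1\succ\dots\succ m$. Voter $0$ reverses exactly the pairs among $d+1,\dots,m$. Voter $i$ moves candidate $i$ to the bottom, and so reverses exactly the pairs $(i,b)$ with $b>i$. Each pair is therefore opposed by exactly one voter, and voter $d$ violates $m-d$ pairs.

**The program.** Write $r_j=r_\theta(j)$. For $j\le m/2$, summing the margin constraints along consecutive candidates from $j$ to $m+1-j$ gives
$$|\varepsilon_j|+|\varepsilon_{m+1-j}|\ge\eta(m+1-2j)-(r_j-r_{m+1-j}).$$
Each penalty term is at least $\eta-(r_a-r_b)$, and $\sum_{a<b}(r_a-r_b)=\sum_j(m+1-2j)r_j$. So every feasible point has objective value at least
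$$\frac{\eta m^2}{4}+\lambda\eta\binom m2-\langle\theta,g\rangle. \tag{5}$$

If $|r_j|\le\eta/2$ for all $j$, the slack $\varepsilon_j=\eta\big(\frac{m+1}2-j\big)-r_j$ is feasible and attains (5). Taking $\theta$ to be a small positive multiple of $\mathbf 1$ thus gives a value strictly below $\eta m^2/4+\lambda\eta\binom m2$. By (5), every optimal solution has $\langle\theta,g\rangle>0$, and so $\langle\theta,\mathbf 1\rangle>0$. It follows that $r_{d+1}<\dots<r_m$, which inverts $\binom{m-d}2$ pairs. $\square$
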